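# One-Island Localization and the Error Exponent of Belief Propagation in Random Geometric Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sensors that test a common hypothesis by belief propagation agree on a weighted MAP decision, with weights fixed by the communication graph. We determine these weights when the sensors form a Poisson process of mean size $n$ on a two-dimensional torus and communicate within a fixed range, for every mean degree $k$ with $\log n\ll k\ll\sqrt n$. Although all degrees agree to within a factor $1+o(1)$, with high probability almost all of the weight falls on one small island. Its profile is the ground state $Q$ of $\Delta Q-Q+Q^3=0$, and the effective number of sensors is asymptotic to $(\|Q\|_1/8\pi)^2\,k^2/\log(n/k^2)$.**

**For identically distributed observations with bounded log-likelihood ratios, this gives the exact error exponent of the consensus. The logarithm of its error probability is of order $-k^2/\log(n/k^2)$, against $-n$ for the centralized MAP estimate.**

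## I. Introduction

Large sensor networks are seldom laid out by hand. Devices are scattered over a region, each talks to those within radio range, and together they must reach a decision without a fusion center. Belief propagation suits this task because it needs no knowledge of the topology.

Alanyali, Venkatesh, Savas and Aeron [1] showed that belief propagation on a well-connected network selects the hypothesis maximizing a *weighted* log-likelihood. They asked which topologies make this consensus agree with the MAP estimate. The weights are uniform on a lattice torus, and a nine-node example suggested that the bias is mild even under strong asymmetry. The control and signal processing communities went on to remove the bias by changing the message rule [2], [3]. This leaves open how much belief propagation itself loses on the standard model of a sensor network, the random geometric graph [4].

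In network science the same weights are known as non-backtracking centrality. It was introduced to avoid the localization of eigenvector centrality at hubs [5], although dense subgraphs can still localize it [5], [6]. For planar random geometric graphs, localized extreme eigenvectors have been observed numerically [7]. A localization transition at the spectral edge has been proved for one-dimensional band graphs [8].

The closest mathematical work concerns the Laplacian with a white noise potential, where the optimal-fluctuation picture goes back to [9]. Chouk and van Zuijlen [10] found the growth of the top eigenvalue in two dimensions. The shape of the eigenfunction was obtained in one dimension in [11] and conjectured in two and three dimensions in [12].

In this paper we find the weights, and with them the error exponent, for Poisson sensors on a two-dimensional torus with mean degree $\log n\ll k\ll\sqrt n$. A single region containing order $k^2/\log(n/k^2)$ sensors determines the consensus. The loss is therefore severe, even though the graph is almost regular. To our knowledge, neither the size nor the shape of this region was known.

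Heuristically, the adjacency matrix acts like $k+k\xi+(k^2/8\pi)\Delta$, where $\xi$ is the fluctuation of the sensor density. The proof works on the graph itself, since the island is the rarest of up to $n^{1-o(1)}$ local fluctuations. It borrows the exponential transform of Hairer and Labbé [13], comparison with eigenvalues of small boxes as in [10], [14], and a continuum limit of graph energies in the style of [15]. A sprinkling argument shows that the best island has no close competitor.

Section II gives the model, Section III describes the weights, and Section IV contains the main result, its proof and its consequences for testing.

## II. Setup

Let $H_1,\dots,H_M$ be hypotheses, $M\ge2$, with a positive prior $\pi_o$. Under $H_m$, the observations $(X_v:v\in V)$ are independent with density $f_m$, whatever the positions of the sensors.

The sensor set $V$ is a Poisson process of unit intensity on the torus $\mathbb T=(\mathbf R/\sqrt n\,\mathbf Z)^2$. Two sensors are neighbors if their distance is at most $r$. The resulting graph $G=(V,E)$ has mean degree $k=\pi r^2$. We write $d_v$ for the degrees, $A$ for the adjacency matrix and $\lambda_1$ for its largest eigenvalue. Throughout, $n\to\infty$ and

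$$k/\log n\to\infty,\qquad k^2/n\to0. \tag{1}$$

Set

$$b=\log(n/k^2),\qquad \ell=k/\sqrt b .$$

Then $b\to\infty$ and $r\ll\ell\ll\sqrt n$. We write *whp* for "with probability tending to one". The letters $c,C$ denote positive absolute constants, and inequalities are asserted for large $n$.

## III. Belief Propagation

Sensor $v$ forms the potential $\phi_v(H_m)=\pi_o(H_m)^{1/|V|}f_m(X_v)$. Messages start at one. In each round, $v$ sends to each neighbor the product of $\phi_v$ and the messages last received from its other neighbors. Its belief is proportional to the product of $\phi_v$ and all incoming messages.

The logarithms of the messages evolve linearly under the non-backtracking matrix $B$. This matrix is indexed by directed edges, with $B_{e,e'}=1$ if $e'$ ends where $e$ starts and is not the reversal of $e$, and $B_{e,e'}=0$ otherwise. Suppose that $B$ is primitive, with Perron root $\rho$ and positive left eigenvector $l$. Define the *weights*

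$$w_v=\sum_{u\sim v}l_{(v,u)},\qquad\text{scaled so that }\sum_v w_v=1 .$$

By [1, Theorem 4.1], the belief of every sensor in $H_m$ tends to zero unless $m$ maximizes

$$\sum_{v\in V}w_v\log\phi_v(H_m). \tag{2}$$

We call a maximizer of (2) the *consensus*. Uniform weights give the MAP estimate. In general, $N_{\rm eff}=1/\sum_v w_v^2$ is the *effective number of sensors*.

The eigenvector equation reads $\rho\, l_{(u,v)}=w_v-l_{(v,u)}$. Combining it with the equation for the reversed edge gives $(\rho^2-1)l_{(v,u)}=\rho w_u-w_v$. Summing over $u\sim v$ gives the familiar Ihara–Bass relation

$$(Aw)_v=\Big(\rho+\frac{d_v-1}{\rho}\Big)w_v. \tag{3}$$

## IV. Main Result

Let $Q$ be the unique positive radial decaying solution of $\Delta Q-Q+Q^3=0$ on $\mathbf R^2$. We use the following facts from [16]–[18]. The function $Q$ is smooth, $Q$ and $\nabla Q$ decay exponentially, and $\|\nabla Q\|_2=\|Q\|_2$. Every $f\in H^1(\mathbf R^2)$ satisfies

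$$\|f\|_4^4\le 2\|Q\|_2^{-2}\,\|\nabla f\|_2^2\,\|f\|_2^2 . \tag{4}$$

The nonnegative functions attaining equality are the multiples of translates of dilates of $Q$. Define

$$\ell_*=\frac{\|Q\|_2}{8\pi}\,\frac{k}{\sqrt{\log(n/k^2)}} .$$

*Theorem 4.1:* Assume (1). Then $B$ is primitive whp, and there is a random point $z\in\mathbb T$ such that, in probability,

$$\sum_{v\in V}\left|\,w_v-\frac{Q(|v-z|/\ell_*)}{\ell_*^2\,\|Q\|_1}\right|\to0 \tag{5}$$

and

$$N_{\rm eff}\,\frac{\log(n/k^2)}{k^2}\to\frac{\|Q\|_1^2}{64\pi^2}. \tag{6}$$

The proof occupies Subsections A–D.

### A. Preliminaries

For $g:V\to\mathbf R$, let $\|g\|$ be its Euclidean norm and $\|g\|_S$ the norm of its restriction to $S$. Put $\mathcal E(g)=\sum_{uv\in E}(g_u-g_v)^2$, with each undirected edge counted once. Let $\xi=\sum_{v\in V}\delta_v-dx$. Bernstein's inequality for Poisson integrals states that, for bounded $\varphi$ and $u>0$,

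$$P\Big(\int\varphi\,d\xi>\sqrt{2u}\,\|\varphi\|_2+u\|\varphi\|_\infty/3\Big)\le e^{-u}. \tag{7}$$

Put $\theta=(\log n/k)^{1/4}$ and $\Theta=\log(\ell/r)$. If $k\le n^{1/3}$, then $b\asymp\log n$ and $\Theta\asymp\log(1/\theta)$. Otherwise $\theta$ is at most a fixed negative power of $n$ and $\Theta\asymp\log n$. Hence, for all fixed $a,a'>0$,

$$\theta^a\Theta^{a'}\log n=o(b),\qquad \log n\le Cb\Theta. \tag{8}$$

Since $b\le\log n$, also $\theta^a\Theta^{a'}\to0$.

Dyadic squares are obtained by repeatedly halving $\mathbb T$. Those of *level* $j$ have side $s_j=2^{-j}s_0$, where $\ell/2<s_0\le\ell$, and there are at most $4^{j+1}be^b$ of them. We use three further terms:

- *Sites* are the centers of the squares of level $0$.
- *Cells* are the squares of level $J$, where $r/6<s_J\le r/3$. Thus $J\asymp\Theta$.
- *Microcells* are the dyadic squares with side in $(\theta r/2,\theta r]$.

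Let $\mathcal R$ be the event that the number of sensors in every microcell is within a factor $1\pm C\theta$ of its area. By (7), $P(\mathcal R^c)\le n^{-10}$ for suitable $C$.

On $\mathcal R$, all degrees are $(1+O(\theta))k$, and any two cells sharing a side form a clique. So $G$ is connected with minimum degree at least three, which makes $B$ irreducible [19]. Since $G$ has cycles of lengths three and four, $B$ is primitive. Its row sums give $\rho=(1+O(\theta))k$, so the factor in (3) varies with $v$ by $O(\theta)$. The maximum of this factor is at least $\lambda_1$, by the Collatz–Wielandt bound. Therefore

$$Aw\ge(\lambda_1-C\theta)\,w\quad\text{entrywise.} \tag{9}$$

Let $P_j$ average a vector over the sensors in each square of level $j$. On $\mathcal R$,

$$\|g-P_jg\|^2\le C(s_j/k)^2\,\mathcal E(g),\qquad 0\le j\le J. \tag{10}$$

Indeed, cells are cliques of size $\asymp k$, which gives the case $j=J$. By Jensen's inequality, the squared differences of the means of adjacent cells sum to at most $C\mathcal E(g)/k^2$. The Poincaré inequality on a square grid of side $s_j/s_J$ then gives (10).

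Finally, expanding the square shows that for all vectors $f,g$,

$$\langle fg,A(fg)\rangle=\langle fg^2,Af\rangle-\sum_{uv\in E}f_uf_v(g_u-g_v)^2 . \tag{11}$$

### B. A single island

For a square $S$, let $\lambda(S)$ be the largest adjacency eigenvalue of the graph induced on $V\cap S$. It is monotone in $S$ and in $V$. For a dyadic square $T$, let $T^*$ be the concentric square with three times the side. For dyadic squares of equal side, let $D(T,T')$ be their sup-norm distance in the grid. The variables $\lambda(T^*)$ for squares at mutual distances at least three are independent and identically distributed.

*Lemma 4.2:* Assume $\mathcal R$, and consider the dyadic squares of a given side $s\in[\ell,\sqrt n/4]$. Let $f\ge0$ satisfy $Af\ge(t+\gamma)f$, where $\gamma>0$. Suppose that $\zeta=C_1k/(s\sqrt\gamma)<1$, for a suitable absolute constant $C_1$. Then for each $T$ with $\|f\|_T>0$ there is a square $T'$ such that

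$$\lambda(T'^*)>t,\qquad \|f\|_T\le\zeta^{D(T,T')}\|f\|_{T'} .$$

*Proof.* Suppose that $\lambda(T^*)\le t$. Choose a $(C/s)$-Lipschitz function $\chi$ that equals one on $T$ and vanishes outside the concentric square of side $2s$. By (11),

$$t\|\chi f\|^2\ge(t+\gamma)\|\chi f\|^2-Ck(r/s)^2\|f\|_{T^*}^2 .$$

Hence $\|f\|_T\le\zeta\|f\|_{T_1}$ for some $T_1$ with $D(T,T_1)\le1$. Repeat from $T_1$. The norms increase strictly, so the procedure stops at a square $T'$ with $\lambda(T'^*)>t$, after at least $D(T,T')$ steps. □

*Lemma 4.3 (Sprinkling):* Let $V'$ be an independent Poisson process of intensity $\tau/k$ on a square $Z$, where $\tau\le k$. Let $P'$ be the law of $V\cup V'$.

(a) For $1<q\le k/\tau$ and every event $\mathcal A$,

$$P'(\mathcal A)\le P(\mathcal A)^{1-1/q}\exp(q\tau^2|Z|/k^2).$$

(b) Fix $V\in\mathcal R$. Let $S$ be a square made of cells, with side at least $\ell$ and unit Perron vector $\psi$. Let $T\subset S$ be a union of cells such that $Z$ contains all cells of $S$ within distance $r$ of $T$. If $\tau\|\psi\|_T^2$ is bounded away from zero, then adding $V'$ raises $\lambda(S)$ by more than $c\tau\|\psi\|_T^2$ with probability $1-o(1)$, uniformly in $V$.

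*Proof.* Put $\epsilon=\tau/k$. The $q$th moment of $dP'/dP$ is $\exp(|Z|((1+\epsilon)^q-1-q\epsilon))\le\exp(|Z|q^2\epsilon^2)$. Hölder's inequality gives (a).

For (b), extend $\psi$ by zero and write $\lambda=\lambda(S)$. The mean degree inside $S$ is $(1-o(1))k$. So $\lambda=(1+o(1))k$ and $\mathcal E(\psi)=\sum_v d_v\psi_v^2-\lambda=o(k)$. By (10), the norm of $\psi$ on any cell is at most $o(s_j/r)+Cr/s_j$. Letting $s_j/r$ grow slowly shows that this norm is $o(1)$, uniformly over cells.

Define

$$\varphi(x)=\lambda^{-1}\sum_{|v-x|\le r}\psi_v,\qquad X=k\sum_{x\in V'\cap S}\varphi(x)^2 .$$

By Cauchy–Schwarz, $\sup k\varphi^2=o(1)$. Hence $\operatorname{Var}X=o(EX)$.

On each cell, $\lambda\varphi$ is at least the sum of $\psi$ over that cell. For $v\in T$, $\lambda\psi_v$ is at most the total of these sums over the boundedly many cells within distance $r$ of $v$. Consequently

$$EX=\tau\int_{Z\cap S}\varphi^2\ge c\tau\|\psi\|_T^2,$$

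and $X\ge EX/2$ with probability $1-o(1)$. The test vector equal to $\psi$ on the old sensors and $\varphi$ on the new ones has Rayleigh quotient at least $\lambda+\lambda X/(k+X)$. This proves (b). □

*Proposition 4.4:* Whp there is a site $x_*$ such that, for all $y\ge0$,

$$\frac1\ell\sum_{|v-x_*|>y\ell}w_v+\Big(\sum_{|v-x_*|>y\ell}w_v^2\Big)^{1/2}\le\Big(Ce^{-cy}+\frac1b\Big)\|w\|. \tag{12}$$

*Proof. Step 1: high tiles.* Call the dyadic squares of side $\alpha\ell$ *tiles*, where $\alpha\in[\alpha_0,2\alpha_0)$ and $\alpha_0$ is an absolute constant chosen below. Pick $t_1$ with

$$P(\lambda(T^*)>t_1)\le e^{-2b/3}\le P(\lambda(T^*)\ge t_1).$$

Call a tile *high* if $\lambda(T^*)>t_1$.

Apply Lemma 4.3 with all three sets equal to $T^*$, and with $\tau=b/(100\alpha)$ and $q=10$. The exponential factor in (a) is $e^{0.009b}$. Thus, for $\gamma=cb/\alpha$,

$$P(\lambda(T^*)>t_1+2\gamma)\ge e^{-0.8b}. \tag{13}$$

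For tiles and this $\gamma$, Lemma 4.2 has $\zeta\le C/\sqrt\alpha$. Choose $\alpha_0$ so that $\zeta\le1/2$.

Call the dyadic squares with side in $[kb,2kb)$ *blocks*. A block is $\asymp b^{3/2}$ tiles wide, and the number $N_b$ of blocks is $e^{b+o(b)}$. For a block $R$, let $\mathcal M_R$ be the event that the high tiles in the $13\times13$ array of blocks centered at $R$ are at mutual distances at most two. By independence,

$$P(\mathcal M_R^c)\le Cb^6e^{-4b/3}. \tag{14}$$

So whp all the events $\mathcal M_R$ hold.

*Step 2: regularity of the tail.* Let $F(t)=P(\lambda(R^*)>t)$. We claim that for each $\epsilon\in(0,1)$ there is a $\delta>0$ such that

$$F(t)\le(1+C\epsilon)F(t+\delta)+e^{-1.2b}\qquad\text{for all }t\ge t_1+\gamma. \tag{15}$$

Suppose that $\mathcal R$ and $\mathcal M_R$ hold and that $\lambda(R^*)>t$. Let $\psi$ be the unit Perron vector of $R^*$, and let $T$ be the tile maximizing $\|\psi\|_T$. By Lemma 4.2, $T$ is high, and the tile norms of $\psi$ decay geometrically away from the high tiles of $R^*$. These lie in a $3\times3$ array, so $\|\psi\|_T\ge c$.

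Put $L=\lceil1/\epsilon\rceil$ and $\tau=\epsilon/(\alpha L)$. Let $\delta$ be a sufficiently small absolute multiple of $\epsilon/L$. For each tile $x$ within distance $L$ of a tile of $R^*$, let $P'_x$ be the law after sprinkling on the tiles within distance $L+1$ of $x$. Let $\mathcal A_x$ be the event that $\lambda(R^*)>t+\delta$ and some high tile of $R^*$ is within distance $L$ of $x$.

For each of the $(2L+1)^2$ tiles $x$ within distance $L$ of $T$, Lemma 4.3(b) shows that sprinkling produces $\mathcal A_x$ with probability $1-o(1)$. Hence

$$(1-o(1))(2L+1)^2\big(F(t)-P(\mathcal R^c)-P(\mathcal M_R^c)\big)\le\sum_xP'_x(\mathcal A_x).$$

Lemma 4.3(a) with $q=b/\epsilon$ gives $P'_x(\mathcal A_x)\le e^{27\epsilon}(P(\mathcal A_x)+e^{-2b})$. There are $O(b^3)$ tiles $x$, and on $\mathcal M_R$ at most $(2L+3)^2$ of the events $\mathcal A_x$ occur. Therefore

$$\sum_xP(\mathcal A_x)\le(2L+3)^2F(t+\delta)+Cb^3P(\mathcal M_R^c).$$

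Together with (14), these inequalities prove (15).

*Step 3: no near ties.* Let $R_*$ maximize $\lambda(R^*)$, and call the maximum $\Lambda$. Fix $a\ge1$ and choose $t_2$ with

$$F(t_2)\le a/N_b\le P(\lambda(R^*)\ge t_2).$$

By (13), $t_2\ge t_1+2\gamma$. There are $N_b/16$ blocks with disjoint squares $R^*$, so $P(\Lambda<t_2)\le e^{-a/16}$.

By (15), $P(\lambda(R^*)\ge t_2)\le Ca/N_b$. It also gives, for every $t\ge t_2$,

$$F(t-\delta)-F(t)\le C\epsilon a/N_b+e^{-1.2b}.$$

Now sum over pairs of blocks at distance at least three, using independence. The probability that $\Lambda\ge t_2$ and some $R$ with $D(R,R_*)\ge3$ has $\lambda(R^*)>\Lambda-\delta$ is at most $C\epsilon a^2+o(1)$.

Take $a$ large and then $\epsilon$ small. With probability as close to one as desired, $\Lambda\ge t_1+2\gamma$, and every block with $\lambda(R^*)>\Lambda-\delta$ is within distance two of $R_*$.

*Step 4: decay.* Since $\lambda_1\ge\Lambda$, (9) allows us to apply Lemma 4.2 to $w$ on blocks, with $t=\Lambda-\delta$ and gap $\delta/2$. Here $\zeta=O_\delta(1/b)$, and

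$$\|w\|_R\le\zeta^{D(R,R_*)-2}\|w\|.$$

A block contains $O(\ell^2b^3)$ sensors. So the blocks with $D(R,R_*)\ge5$ contribute $O_\delta(b^{-3/2})\|w\|$ to the left side of (12).

As in Step 2, $R_*^*$ contains a high tile $T_*$. Apply Lemma 4.2 to $w$ on tiles, with $t=t_1$ and gap $\gamma$. By $\mathcal M_{R_*}$, each of the $O(b^3)$ tiles in the remaining blocks satisfies

$$\|w\|_T\le\big(2^{2-D(T,T_*)}+2^{-cb^{3/2}}\big)\|w\|.$$

A tile contains $O(\ell^2)$ sensors, so summation gives (12) for any site $x_*$ in $T_*$. □

### C. The quadratic form of the network

Fix $\eta\in(0,1/2)$. The constants $c,C$ do not depend on $\eta$, although the required size of $n$ does. Let $K(x)=\mathbf 1\{|x|\le r\}$ and $\kappa=K/k$. Put

$$\nu=\frac{k}{(\eta\ell)^2},\qquad \Gamma=\sum_{i\ge1}(1+\nu)^{-i}\kappa^{*i},\qquad Y=\Gamma*\xi,\qquad \Phi=k\nu Y=\eta^{-2}bY .$$

Then $\nu\Gamma$ is a probability density, so $\Phi$ is a smoothed version of $k\xi$. Since $(1+\nu)\Gamma=\kappa+\kappa*\Gamma$,

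$$K*\xi(x)+\int K(y-x)\big(Y(y)-Y(x)\big)\,dy=\Phi(x). \tag{16}$$

Define $h=e^Y$ and

$$\sigma=\int K(y)\,\|\Gamma(\cdot+y)-\Gamma\|_2^2\,dy,\qquad \lambda_0=k-1+\sigma/2 .$$

*Proposition 4.5:* Whp, $\|Y\|_\infty\le C\eta$, and the oscillation of $Y$ on every closed square of level $j\le J$ is at most $C(j+1)2^{-j}$. Moreover, whp every $g:V\to\mathbf R$ satisfies

$$\Big|\langle hg,(A-\lambda_0)hg\rangle-\langle\Phi,h^2g^2\rangle+\mathcal E(g)\Big|\le C\sqrt\eta\,\big(b\|g\|^2+\mathcal E(g)\big). \tag{17}$$

*Proof. Step 1: the kernel.* Use Fourier coefficients at $p\in(2\pi/\sqrt n)\mathbf Z^2$, with norms in $p$ taken under $n^{-1}\sum_p$. The disc kernel satisfies $|\hat\kappa|\le1$, $\|\hat\kappa\|_2^2=1/k$ and $1-\hat\kappa(p)\asymp\min(1,k|p|^2)$. Since $\hat\Gamma=\hat\kappa/(1+\nu-\hat\kappa)$,

$$|\hat\Gamma(p)|\le\frac{C}{k((\eta\ell)^{-2}+|p|^2)}\ \text{ if }|p|\le\frac1r,\qquad |\hat\Gamma(p)|\le C|\hat\kappa(p)|\ \text{ otherwise.} \tag{18}$$

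Plancherel's identity, and the bound $\|\Gamma\|_\infty\le1/k+\|\hat\kappa\hat\Gamma\|_1$, give

$$\|\Gamma\|_2\le C\eta\ell/k,\qquad \|\Gamma\|_\infty\le C\Theta/k,$$

$$\|\Gamma(\cdot+y)-\Gamma\|_2^2\le Ck^{-2}\big(|y|^2\log(2+\ell/|y|)+r\min(|y|,r)\big)\qquad(|y|\le2\ell). \tag{19}$$

In particular, $\sigma\le C\Theta$.

*Step 2: the field.* Put $\mu=(\Theta\log n/k)^{1/2}$, so that $\mu=o(\sqrt\theta)$. Whp,

$$|Y(x)-Y(y)|\le\begin{cases}C\mu,&|x-y|\le2r,\\ C\sqrt\theta\,\mu,&|x-y|\le2\theta r.\end{cases} \tag{20}$$

For points of a grid of spacing $n^{-3}$, this follows from (19) and (7) with $u=C\log n$. To pass to the points between, use $(1+\nu)Y=\kappa*\xi+\kappa*Y$. The first term changes by at most $1/k$ times the number of sensors in an annulus of width $O(n^{-3})$. Whp this number is $O(\log n)$ for all grid points. The second term changes by $O(1/n)$, since $\|Y\|_\infty\le3n\|\Gamma\|_\infty$. Both changes are $O(\mu^2)$.

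Let $u_j=10(b+j)$. Exceptional probabilities $Ce^{-u_j}$, summed over all squares of all levels $j\le J$, total $o(1)$. By (7) and (19), whp the values of $Y$ at the centers of a level $j$ square and of its parent differ by at most

$$C\big(\sqrt{u_j(j+1)}\,s_j/k+u_j\Theta/k\big)\le C(j+1)2^{-j}.$$

Within a cell the oscillation is at most $C\mu$, which is at most $C(J+1)2^{-J}$ by (8). Summing over levels proves the oscillation bound.

Now fix a level $j$ with $(j+1)2^{-j}\le\eta$. By (7) and the bound on $\|\Gamma\|_2$, whp $|Y|\le C\eta$ at all centers of that level. Thus $\|Y\|_\infty\le C\eta$.

*Step 3: averages of the residual potential.* Set

$$W_v=\frac{(Ah)_v}{h_v}-\lambda_0-\Phi(v)=\sum_{u\in V}K(u-v)e^{Y(u)-Y(v)}-k-\frac\sigma2-\Phi(v).$$

Expand the exponential to second order. By (20), the remainder in the sum is $O(k\mu^3)$.

We compare sums with integrals as follows. On $\mathcal R$, suppose that a function on a union $S$ of microcells is bounded by $a$ and oscillates by at most $a'$ on each microcell. Then its sum and its integral differ by $O((\theta a+a')|S|)$. The microcells meeting a circle of radius $r$ have total area $O(\theta k)$. Hence, for $i=1,2$ and any union $S'$ of microcells,

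$$\sum_{u\in V\cap S'}K(u-x)(Y(u)-Y(x))^i=\int_{S'}K(y-x)(Y(y)-Y(x))^i\,dy+O(\sqrt\theta\,k\mu^i). \tag{21}$$

As a function of $x$, the integral is $O(k\mu^i)$ and oscillates by $O(\sqrt\theta\,k\mu^i)$ on each microcell. So an outer sum over $x\in V$ can also be replaced by an integral, with the same error per unit area.

By (16) and (21),

$$\max_v|W_v|\le C\sqrt\theta\,k\mu. \tag{22}$$

Next sum $W$ over a square $S$ of level $j$. The first-order term is antisymmetric in its two points, so pairs inside $S$ cancel, both in the sum and in the integral. Its error in (21) is therefore incurred only on a boundary strip of area $O(rs_j)$. Using (16) again,

$$\sum_{v\in V\cap S}W_v=q_1+\frac{q_2-\sigma|S|}{2}-\frac\sigma2\xi(S)-\int_S\Phi\,d\xi+O\big(\sqrt\theta\,k\mu\,rs_j+\sqrt\theta\,k\mu^2|S|\big), \tag{23}$$

where

$$q_1=\int_S(K*\xi)\,d\xi,\qquad q_2=\int_S\int K(y-x)(Y(y)-Y(x))^2\,dy\,dx .$$

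The third and fourth terms in (23), and the last error term, are $o(b)|S|$. This follows from $\mathcal R$, (20) and (8).

For $q_1$ and $q_2$ we use the following consequence of [20, Theorem 4.2], after identifying $\mathbb T$ measurably with an interval. If $\Xi$ is bounded and symmetric and $u\ge1$, then with probability at least $1-6e^{-u}$,

$$\Big|\iint\Xi\,d\xi\,d\xi-\sum_{v\in V}\Xi(v,v)\Big|\le C\Big(u\|\Xi\|_2+u^{3/2}\sup_z\|\Xi(z,\cdot)\|_2+u^2\|\Xi\|_\infty\Big). \tag{24}$$

We take $u=u_j$, and note that $u_j\le C\theta^4s_j^2$.

For $q_1$, the kernel is the symmetrization of $\mathbf 1_S(x)K(x-y)$. Its three norms in (24) are at most $s_j\sqrt k$, $\sqrt k$ and $1$. Hence

$$|q_1|\le C|S|(1+u_jr/s_j)=o(u_j2^{j/2})|S| .$$

For $q_2$, put $\Gamma_{x,y}(z)=\Gamma(x+y-z)-\Gamma(x-z)$. The kernel is

$$\Xi(z,z')=\int_S\int K(y)\,\Gamma_{x,y}(z)\,\Gamma_{x,y}(z')\,dy\,dx .$$

It is positive semidefinite, with $\Xi(z,z)\le\sigma$ and $\int\Xi(z,z)\,dz=\sigma|S|$. So $\|\Xi\|_\infty\le\sigma$ and $\|\Xi(z,\cdot)\|_2\le\sigma s_j$. The last two terms of (24) are thus $o(u_j)|S|$. By (7), so is $\sum_v\Xi(v,v)-\sigma|S|$.

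It remains to bound

$$\|\Xi\|_2^2=\iint K(y)K(y')\iint_{S\times S}\langle\Gamma_{x,y},\Gamma_{x',y'}\rangle^2\,dx\,dx'\,dy\,dy' .$$

For fixed $|y|,|y'|\le r$, the inner product is a function of $x-x'$. Its Fourier coefficients are bounded by $\beta(p)/k$, where $\beta=k\hat\Gamma^2\min(4,r^2|p|^2)$. By (18),

$$\|\beta\|_{4/3}^{4/3}\le C\big((\eta\ell)^{2/3}+k^{1/3}\big)\le C(\eta\ell)^{2/3}.$$

The Cauchy–Schwarz and Hausdorff–Young inequalities now give

$$\|\Xi\|_2^2\le|S|^{3/2}\|\beta\|_{4/3}^2\le C\eta\,2^j|S|^2 .$$

Collecting these bounds, whp

$$\omega_j:=\|P_jW\|_\infty\le C\sqrt\eta\,b(j+1)2^{j/2}+C\sqrt\theta\,k\mu r/s_j \tag{25}$$

for all $j\le J$. If we let $P_{J+1}$ be the identity, (22) gives (25) for $j=J+1$ as well.

*Step 4: summation over scales.* Put $G_0=h^2g^2$. Telescoping gives

$$\langle W,G_0\rangle=\langle P_0W,G_0\rangle+\sum_{j=0}^{J}\langle P_{j+1}W,\,G_0-P_jG_0\rangle .$$

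On each square of level $j$, compare $G_0$ with the constant $h(\text{center})^2(P_jg)^2$. The oscillation bound and (10) yield

$$\|G_0-P_jG_0\|_1\le C(j+1)2^{-j}\big(\|g\|^2+\mathcal E(g)/b\big).$$

By (25) and (8),

$$\sum_{j=0}^{J+1}(j+1)2^{-j}\omega_j\le C\sqrt\eta\,b+C\sqrt{\theta\,\Theta^5\,b\log n}\le C\sqrt\eta\,b .$$

So $|\langle W,h^2g^2\rangle|$ is bounded by the right side of (17). Identity (11) with $f=h$, together with $h_uh_v=1+O(\eta)$, completes the proof. □

### D. The shape of the island

For a site $x$ and $\varphi\in C_c^\infty(\mathbf R^2)$, write $\varphi_x(y)=\varphi((y-x)/\ell)$.

*Lemma 4.6:* Fix $\eta$, a nonzero $\varphi$, and $\epsilon>0$. Whp,

$$\sqrt2\,\|\varphi\|_2-C\eta\|\varphi\|_{H^1}\le\max_x\frac1{b\ell^2}\int\Phi\varphi_x\le\sqrt2\,\|\varphi\|_2+\epsilon .$$

*Proof.* The quantity being maximized equals $(\sqrt b\,\ell)^{-1}\int(\nu\Gamma*\varphi_x)\,d\xi$. The integrand has $L^2$ norm at most $\ell\|\varphi\|_2$ and is bounded by $\|\varphi\|_\infty$. There are $e^{b+o(b)}$ sites. So (7), with $u/b$ slightly above one, gives the upper bound.

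For the lower bound, let $Z_x=(\sqrt b\,\ell)^{-1}\int\varphi_x\,d\xi$. Then

$$\frac1b\log Ee^{btZ_x}=\frac{\ell^2}b\int\Big(e^{t\sqrt b\varphi/\ell}-1-\frac{t\sqrt b\,\varphi}\ell\Big)\to\frac{t^2\|\varphi\|_2^2}2 .$$

By the Gärtner–Ellis theorem [21], $Z_x>(1-\eta)\sqrt2\|\varphi\|_2$ with probability $e^{-(1-\eta)^2b+o(b)}$. A fixed fraction of the sites give disjoint supports, so whp this happens at some site.

Finally, $|\nu\hat\Gamma(p)-1|\le C\min(1,\eta^2\ell^2|p|^2)$. Hence $\|\nu\Gamma*\varphi_x-\varphi_x\|_2\le C\eta\ell\|\nabla\varphi\|_2$. Apply (7) with $u=2b$ to this difference at all sites. □

Define

$$\mathcal J(f)=\sqrt2\,\|f\|_4^2-\frac1{8\pi}\|\nabla f\|_2^2 .$$

If $\|f\|_2=1$ and $t=\|\nabla f\|_2$, then (4) gives $\mathcal J(f)\le2t/\|Q\|_2-t^2/(8\pi)$. So the maximum of $\mathcal J$ on the unit sphere of $L^2$ is $\lambda_*=8\pi/\|Q\|_2^2$. Its nonnegative maximizers are exactly the translates of

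$$f_*(y)=t_*Q(t_*y)/\|Q\|_2,\qquad t_*=8\pi/\|Q\|_2=\ell/\ell_* . \tag{26}$$

*Proof of Theorem 4.1.* Let $\eta$ range over sufficiently small negative powers of two. For each $\eta$, let $\varphi^\eta$ be a smooth, compactly supported, normalized truncation of $f_*$ with $\mathcal J(\varphi^\eta)\ge\lambda_*-\eta$. These can be chosen with $\varphi^\eta$ and $(\varphi^\eta)^2$ uniformly bounded in $H^1$.

We use Lemma 4.6 for rational $\epsilon$ and countably many test functions: the $(\varphi^\eta)^2$, and a dense subset of $L^2$ of each ball of integer radius. By the Borel–Cantelli lemma, any sequence of values of $n$ has a subsequence along which, almost surely, each of the countably many whp statements above eventually holds. Fix such an outcome. It suffices to show that every further subsequence has a subsequence along which (5) and (6) hold, with $z$ minimizing the sum in (5). We pass to subsequences without comment.

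*Limits of the field.* Center at any sequence of sites and rescale lengths by $\ell$. By Proposition 4.5 and the Arzelà–Ascoli argument, $Y$ converges locally uniformly to a continuous function $Y_\eta$ with $|Y_\eta|\le C\eta$. Then $\Phi/b$ converges to $\Phi_\eta=\eta^{-2}Y_\eta$. The upper bound in Lemma 4.6 gives

$$\|\Phi_\eta\|_{L^2(\mathbf R^2)}\le\sqrt2 . \tag{27}$$

*A lower bound on $\lambda_1$.* Write $\varphi=\varphi^\eta$. Center at the maximizing site $x$ of Lemma 4.6 for $\varphi^2$, and take $g=\varphi_x$ in (17). On $\mathcal R$, Riemann sums give

$$\mathcal E(g)/k^2\to\frac1{8\pi}\|\nabla\varphi\|_2^2,$$

because $\frac12\int K(y)y_1^2\,dy=k^2/(8\pi)$. Recall that $k^2=b\ell^2$. By (27) and Lemma 4.6,

$$\frac{\langle\Phi,h^2g^2\rangle}{b\ell^2}\to\int\Phi_\eta e^{2Y_\eta}\varphi^2\ge\sqrt2\,\|\varphi\|_4^2-C\eta .$$

Also $\|hg\|^2=(1+O(\eta))\ell^2$. Consequently

$$\liminf\,(\lambda_1-\lambda_0)/b\ge\lambda_*-C\sqrt\eta>0 . \tag{28}$$

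*Compactness of the weights.* Now center at the site $x_*$ of Proposition 4.4. Put $f=\ell w/\|w\|$ and $g=f/h$. By (9), (28), (17) and $\|\Phi\|_\infty\le Cb/\eta$,

$$\mathcal E(g)\le Cb\ell^2/\eta .$$

Let $\bar g$ be the function on $\mathbb T$ that equals the mean of $g$ on each microcell. By (10), $\|g-\bar g\|=o(\ell)$. Again by (10), the rescaled $\bar g$ is within $C2^{-j}/\sqrt\eta$ in $L^2$ of a step function of level $j$. With the tail bound (12), this shows that it converges in $L^2(\mathbf R^2)$ to some $g_\eta$.

The rescaled microcell means of $f$ then converge to $f_\infty=e^{Y_\eta}g_\eta$. They converge in $L^2$, and by (12) also in $L^1$. The limit is nonnegative and has unit $L^2$ norm. By a diagonal choice of subsequence, it is the same for all $\eta$.

Jensen's inequality on pairs of microcells gives

$$\mathcal E(g)\ge\frac{1-o(1)}2\iint_{|x-y|\le(1-3\theta)r}(\bar g(x)-\bar g(y))^2\,dx\,dy .$$

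Convolving $\bar g$ with a smooth probability density at scale $\ell$ does not increase this integral. After convolution, the rescaled functions converge locally in $C^1$. Taking the limit and then removing the mollifier, we obtain $g_\eta\in H^1$ and

$$\liminf\mathcal E(g)/k^2\ge\frac1{8\pi}\|\nabla g_\eta\|_2^2 .$$

*Identification of the limit.* Divide (17) by $b\ell^2$ and pass to the limit, using (9), (28) and (27). This gives

$$\lambda_*-C\sqrt\eta\le\int\Phi_\eta f_\infty^2-\frac{1-C\sqrt\eta}{8\pi}\|\nabla g_\eta\|_2^2\le(1+C\eta)\sqrt2\,\|g_\eta\|_4^2-\frac{1-C\sqrt\eta}{8\pi}\|\nabla g_\eta\|_2^2 .$$

By (4), the functions $g_\eta$ are bounded in $H^1$ as $\eta\to0$. They converge to $f_\infty$ in $L^2$, hence in $L^4$ and weakly in $H^1$. Thus $\mathcal J(f_\infty)\ge\lambda_*$, and $f_\infty$ is a translate of the function $f_*$ in (26).

It follows that $\ell^{-2}\sum_vf_v\to\|f_*\|_1=\|Q\|_1/(8\pi)$. Since $N_{\rm eff}=(\sum_vf_v)^2/\ell^2$, this proves (6). Statement (5) follows from the $L^2$ convergence on bounded sets, the continuity and decay of $Q$, and (12). □

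### E. Consequences for hypothesis testing

We now express Theorem 4.1 in terms of errors. Let $P_{\rm err}$ be the probability that the consensus is wrong, given the sensor positions, with ties broken arbitrarily. For $m\ne m'$, put

$$\Psi_{mm'}(t)=\log\int f_m^{1-t}f_{m'}^{\,t}.$$

*Corollary 4.7:* Assume (1). Suppose that the densities are distinct, have a common support, and have bounded log-likelihood ratios. Then, in probability,

$$-\frac{\log P_{\rm err}}{\ell_*^2}\to I:=\min_{m\ne m'}\ \max_{t\ge0}\Big\{-\int_{\mathbf R^2}\Psi_{mm'}(tQ(y))\,dy\Big\}\in(0,\infty).$$

*Proof.* Put $\tilde w=\ell_*^2\|Q\|_1w$. Under $H_m$, the log-moment generating function of

$$\Sigma=\sum_v\tilde w_v\log\frac{f_{m'}(X_v)}{f_m(X_v)}$$

is $\sum_v\Psi_{mm'}(t\tilde w_v)$. The function $\Psi_{mm'}$ is Lipschitz and vanishes at zero. By (5) and $\mathcal R$, this sum divided by $\ell_*^2$ converges to $\int\Psi_{mm'}(tQ)$.

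The limit is smooth and strictly convex in $t$. Its slope is negative at zero and positive for large $t$. By (2), $H_{m'}$ beats $H_m$ when $\Sigma$ exceeds a threshold of size $O(\ell_*^2/|V|)$, which comes from the prior. The Gärtner–Ellis theorem gives the exponent of this event, with or without ties. The smallest of the finitely many pairwise exponents is the exponent of $P_{\rm err}$. □

For comparison, the centralized MAP estimate has error probability $e^{-(I_0+o(1))n}$, where $I_0$ is the smallest pairwise Chernoff information. Under (1), $\ell_*^2/n\to0$.

*Example 4.1:* (Weak signals) Let two equally likely hypotheses give unit-variance Gaussian observations with means $\pm a$. By (2),

$$P_{\rm err}=\tfrac12\operatorname{erfc}\big(a\sqrt{N_{\rm eff}/2}\big).$$

The centralized error is given by the same formula with $|V|$ in place of $N_{\rm eff}$. If (1) holds and $n^{-1/2}\ll a\ll1/\ell$, the centralized error tends to zero. By (6), the error of the consensus tends to $1/2$. □

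*Example 4.2:* (Logarithmic degree) The results hold along every sequence satisfying (1). Hence, for each $\epsilon>0$, there is a constant $C_\epsilon$ such that they hold to accuracy $\epsilon$, with probability at least $1-\epsilon$, whenever $C_\epsilon\log n\le k\le\sqrt n/C_\epsilon$.

Take $k=a\log n$ with $a$ a large constant, and observations as in Corollary 4.7. With that probability, the effective number of sensors is of order $\log n$, and

$$P_{\rm err}=n^{-(1\pm\epsilon+o(1))\,Ia^2\|Q\|_2^2/(64\pi^2)} .$$

The error is only polynomially small. A lattice torus of comparable degree has uniform weights and an exponentially small error. □

*Example 4.3:* (Other update rules) The proof uses no property of $w$ besides positivity and (9). Thus (5) and (6) also hold for the Perron vector of $A$. This covers eigenvector centrality, and the rule that multiplies the beliefs of all neighbors without excluding the recipient. □

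## V. Conclusion

On a Poisson network on the two-dimensional torus with mean degree $\log n\ll k\ll\sqrt n$, belief propagation bases its consensus on one island of sensors. We have determined the size and shape of that island and, for bounded log-likelihood ratios, the resulting error exponent. Almost equal degrees therefore do not make the consensus almost optimal, and in this range the bias corrections of [2], [3] address a loss in the order of the exponent.

The results concern the limit of infinitely many message rounds. We have not treated finite running times, regions with a boundary, degrees at the connectivity threshold itself, or degrees of order $\sqrt n$ and above.
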